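# Extremal-phase wavelets and the Gaussian threshold for regression with non-Gaussian long memory data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study wavelet thresholding in regression with errors $G(\xi_k)$. Here $\{\xi_k\}$ is Gaussian with covariance of order $k^{-\alpha}$ and spectral density of order $|\lambda|^{\alpha-1}$, and $G$ has all moments and Hermite rank $m\ge2$, with $m\alpha<1$. We ask whether the choice of wavelet can make the Gaussian threshold valid. We answer this for Daubechies wavelets of order $15\le N=n^{o(1)}$ and resolutions up to $n^{1-\eta}$. For the extremal-phase wavelets, the standardized threshold exceeded by the noise with polynomially small probability has square of exact order $\ln n\,(1+N^{-\alpha}\ln n)^{m-1}$. If $N^\alpha/\ln n\to\infty$, universal thresholding with known level variances has asymptotically the same mean integrated squared error (MISE) as under Gaussian errors with the same covariance, uniformly over balls of functions of bounded variation. The least asymmetric wavelets have the same support, number of vanishing moments and Fourier modulus. Yet at every polylogarithmic order they need a squared threshold $(\ln n)^{m-o(1)}$, and universal thresholding fails.

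**Keywords** Daubechies wavelets · Extremal phase · Hermite rank · Long-range dependence · Mean integrated squared error · Universal threshold

## 1 Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_k=g(x_k)+\varepsilon_k,\qquad x_k=k/n,\quad k=1,\dots,n,\tag{1}$$

where the errors are centered and stationary. Let $\sigma_i$ be the standard deviation of an empirical wavelet coefficient at level $i$. For Gaussian errors, the standard rule discards coefficients below the universal threshold $\sigma_i\sqrt{2\ln n}$. See Donoho and Johnstone (1994) for independent errors. Wang (1996), Johnstone and Silverman (1997) and Beran and Shumeyko (2012) study thresholding under Gaussian long memory. For independent non-Gaussian errors with enough moments, averaging makes the coefficients nearly normal and the Gaussian risk is recovered (Neumann and Spokoiny, 1995; Averkamp and Houdré, 2005).

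Averaging does not have this effect when $\varepsilon_k=G(\xi_k)$, the sequence $\{\xi_k\}$ is Gaussian with covariance of order $k^{-\alpha}$, and $G$ has Hermite rank $m\ge2$ with $m\alpha<1$. For a fixed wavelet, the standardized coefficients converge to non-Gaussian variables in the $m$th Wiener chaos (Clausel et al., 2012). Li and Xiao (2007) gave an expansion of the MISE in this model, with thresholds of order at least $\sigma_i(\ln n)^{(m+1)/2}$. They point out that these thresholds depend on the unknown rank.

We ask whether a different wavelet can restore the Gaussian theory. The constants in the expansion of Li and Xiao depend only on the moduli of the Fourier transforms of the wavelets, so the phase is left free. It turns out that the phase decides the answer.

Daubechies' extremal-phase wavelet of order $N$ is bounded by a constant times $N^{-1/2}$, which is as flat as its support allows. We show that, as a result, it needs a squared threshold of order

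$$\sigma_i^2\,\ln n\,\big(1+N^{-\alpha}\ln n\big)^{m-1}.$$

Once $N$ grows faster than $(\ln n)^{1/\alpha}$, the universal threshold gives the Gaussian MISE, constant included. The least asymmetric wavelet (symlet) of the same order differs only in phase. At polylogarithmic orders it needs almost the same threshold as a fixed wavelet. These results assume that $G$ has all moments, that the spectral density of $\{\xi_k\}$ is of order $|\lambda|^{\alpha-1}$, that $N=n^{o(1)}$, and that the finest resolution is at most $n^{1-\eta}$ for some $\eta>0$.

Section 2 defines the wavelets and the estimator, Sect. 3 states the results, and Sect. 4 proves them. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $N$, the level, the location or the phase.

## 2 Notations and estimators

Write $\widehat\psi(\omega)=\int\psi(x)e^{-\mathrm i\omega x}dx$ and $P_N(y)=\sum_{k<N}\binom{N-1+k}{k}y^k$. A Daubechies filter of order $N$ is a polynomial $M(\omega)$ of degree $2N-1$ in $e^{-\mathrm i\omega}$, with real coefficients and $M(0)=1$, such that

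$$|M(\omega)|^2=\cos^{2N}\!\frac\omega2\;P_N\Big(\sin^2\frac\omega2\Big)=1-S(\omega),\qquad S(\omega)=c_N\int_0^\omega\sin^{2N-1}t\,dt.\tag{2}$$

Here $c_N\le C\sqrt N$ is determined by $S(\pi)=1$. The father and mother wavelets are given by

$$\widehat\phi(\omega)=\prod_{j\ge1}M(\omega/2^j),\qquad \widehat\psi(\omega)=e^{-\mathrm i(2N-1)\omega/2}M(\pi-\omega/2)\,\widehat\phi(\omega/2).\tag{3}$$

They are supported in $[0,2N-1]$ and generate an orthonormal basis, and $\psi$ has $N$ vanishing moments (Daubechies, 1992, Chap. 6).

Let $z_1,\dots,z_{N-1}$ be the solutions of $P_N((2-z-z^{-1})/4)=0$ in the open unit disc. The *extremal-phase* filter is

$$M(\omega)=\Big(\frac{1+e^{-\mathrm i\omega}}2\Big)^N\prod_{l=1}^{N-1}\frac{1-z_le^{-\mathrm i\omega}}{1-z_l}.\tag{4}$$

The other filters arise by replacing some of the $z_l$ by $1/\bar z_l$, with conjugate roots treated alike. Put $\epsilon_l=-1$ if $z_l$ is replaced and $\epsilon_l=1$ otherwise. Then, for $|\omega|<\pi$ and some constant $\nu$,

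$$M(\omega)=|M(\omega)|e^{-\mathrm i\nu\omega-\mathrm i\vartheta(\omega)},\qquad \vartheta(\omega)=-\sum_l\epsilon_l\arg(1-z_le^{-\mathrm i\omega}).\tag{5}$$

The nonlinear phase $\vartheta$ is smooth, odd and $2\pi$-periodic. We call a filter and its wavelet *least asymmetric* if the signs minimize $\|\vartheta\|_\infty$; compare Daubechies (1992, Sect. 8.1) and Percival and Walden (2000, Sect. 4.8).

Let $p_i=p2^i$. Let $\phi_j$ and $\psi_{ij}$ be the 1-periodizations of $p^{1/2}\phi(px-j)$ and $p_i^{1/2}\psi(p_ix-j)$, for $0\le j<p$ and $0\le j<p_i$ respectively. They form an orthonormal basis of $L^2[0,1]$. Denote the coefficients of $g$ by $b_j$ and $b_{ij}$, and put

$$\widehat b_j=\frac1n\sum_{k=1}^nY_k\phi_j(x_k),\qquad \widehat b_{ij}=\frac1n\sum_{k=1}^nY_k\psi_{ij}(x_k).$$

Call $(i,j)$ *interior* if $j\le p_i-2N+1$, so that the support of $\psi_{ij}$ does not wrap around. We use the hard thresholding estimator

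$$\widehat g=\sum_{j<p}\widehat b_j\phi_j+\sum_{i=0}^{q-1}\sum_{j<p_i}\widehat b_{ij}I_{ij}\psi_{ij},\tag{6}$$

where $I_{ij}=I(|\widehat b_{ij}|>\delta_i)$ for interior indices and $I_{ij}=1$ for the others. Put $\mathrm{MISE}(g)=E\int_0^1(\widehat g-g)^2$. Let $\mathrm{MISE}^*(g)$ be the same quantity when the errors are replaced by a Gaussian sequence with the same autocovariance.

Finally, let $H_k$ be the monic Hermite polynomials and let $Z$ be standard normal. The Hermite rank of $G$ is the least $k$ for which $J(k)=E\,G(Z)H_k(Z)$ is nonzero.

## 3 Main results

Condition (A) consists of the following two requirements.

(A1) The errors are $\varepsilon_k=G(\xi_k)$. The stationary Gaussian sequence $\{\xi_k\}$ has mean 0, variance 1 and covariance $\rho(k)=\int_{-\pi}^\pi e^{\mathrm ik\lambda}f(\lambda)d\lambda\sim C_0k^{-\alpha}$, where $\alpha>0$ and $f(\lambda)\asymp|\lambda|^{\alpha-1}$ on $[-\pi,\pi]$. The variable $G(Z)$ has all moments, $G$ has Hermite rank $m\ge2$, and $\gamma:=m\alpha<1$.

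(A2) The integers $n$ and $p$ are powers of two. The wavelet is a Daubechies wavelet of order $N=N_n\ge15$, with $N=n^{o(1)}$. Moreover $p\ge4N$, $q\ge1$ and $p_q\le n^{1-\eta}$ for a fixed $\eta>0$.

Fractional Gaussian noise with Hurst index $1-\alpha/2$ satisfies the requirements on $\{\xi_k\}$. Our first result is deterministic.

**Theorem 3.1** *Let $N\ge15$. The extremal-phase wavelet satisfies $\|\psi\|_\infty\le CN^{-1/2}$. Every least asymmetric wavelet satisfies $\|\psi\|_\infty\ge c(\ln N)^{-3}$.*

The first bound has the best possible order, since $\int\psi^2=1$ forces $\|\psi\|_\infty\ge(2N)^{-1/2}$.

Under (A), the centered interior coefficients at level $i<q$ have a common law. Let $\sigma_i^2$ be its variance, and let $U_i$ have the law of $(\widehat b_{ij}-E\widehat b_{ij})/\sigma_i$. For $\kappa>0$ define the standardized threshold

$$\tau_i(\kappa)=\inf\{t:\ P(|U_i|>t)\le n^{-\kappa}\}.$$

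Gaussian errors would give $\tau_i^2(\kappa)\sim2\kappa\ln n$.

**Theorem 3.2** *Assume (A), fix $\kappa>0$ and put $\ell=\kappa\ln n$. The following bounds hold for large $n$, with constants that do not depend on $\kappa$. All statements are uniform in $0\le i<q$.*

*(i) For every choice of phase,*
$$c\,\ell\,(1+\ell N^{-\alpha})^{m-1}\le\tau_i^2(\kappa)\le C\ell^m.$$

*(ii) For the extremal-phase wavelet,*
$$\tau_i^2(\kappa)\le C\ell\,(1+\ell N^{-\alpha})^{m-1}.$$
*For this wavelet $U_i$ converges in law to $N(0,1)$ whenever $N\to\infty$. The relation $\tau_i^2(\kappa)\sim2\kappa\ln n$ holds for every $\kappa>0$ if and only if $N^\alpha/\ln n\to\infty$.*

*(iii) For a least asymmetric wavelet,*
$$\tau_i^2(\kappa)\ge c\,\ell^m(\ln N)^{-12}.$$

We now turn to the risk. For $B\ge1$, let $\mathcal V(B)$ be the class of functions whose supremum norm and total variation are at most $B$. For an integer $r\ge1$, let $\mathcal F_r(B)$ consist of the functions bounded by $B$ that, outside at most $B$ break points, have $r$ continuous derivatives bounded by $B$. Jumps are allowed. For rates of convergence we also assume

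$$p=n^{o(1)},\qquad p_q\ge n^\gamma,\tag{7}$$

which is compatible with (A2) when $\eta<1-\gamma$.

**Theorem 3.3** *Assume (A). Let $\psi$ be the extremal-phase wavelet, with $N^\alpha/\ln n\to\infty$, and let $\delta_i=\sigma_i\sqrt{2\ln n}$. Then*

$$\sup_{g\in\mathcal V(B)}\Big|\frac{\mathrm{MISE}(g)}{\mathrm{MISE}^*(g)}-1\Big|\to0.\tag{8}$$

*If (7) also holds, then for every $r\ge1$,*

$$\sup_{g\in\mathcal F_r(B)}\mathrm{MISE}(g)=O\Big\{\Big(\frac{\ln n}{n^\gamma}\Big)^{2r/(2r+\gamma)}\Big\}.\tag{9}$$

Both the length and the phase are needed, and larger thresholds are no substitute for them.

**Theorem 3.4** *Assume (A).*

*(i) Suppose that $N^\alpha=o(\ln n)$, or that $\psi$ is least asymmetric and $\ln N=O(\ln\ln n)$. If $\delta_i=\sigma_i\sqrt{2\ln n}$, then*
$$\inf_{g\in\mathcal V(B)}\mathrm{MISE}(g)\ge n^{-o(1)}(p_q/n)^\gamma .$$

*(ii) Suppose that $N$ is bounded, or that $\psi$ is least asymmetric and $\ln N=O(\ln\ln n)$. Assume (7). Let the $\delta_i$ be any nonrandom thresholds for which $\mathrm{MISE}(0)=O(n^{-2r\gamma/(2r+\gamma)-\epsilon})$ for some $\epsilon>0$. Then, for large $n$,*
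$$\sup_{g\in\mathcal F_r(B)}\mathrm{MISE}(g)\ge c\Big(\frac{(\ln n)^m}{(\ln N)^{12}\,n^\gamma}\Big)^{2r/(2r+\gamma)}.$$

*Remark 3.1* The quantity $(p_q/n)^\gamma$ is the order of the total variance of the interior coefficients before thresholding. Under (7) it exceeds the rate (9) by a power of $n$. The hypothesis on $\mathrm{MISE}(0)$ in part (ii) holds for any thresholds that attain the rate (9), up to logarithms, for smoothness $r+1$. With Gaussian errors the phase plays no such role: our proof gives (9) for $\mathrm{MISE}^*$ for every phase, provided that $N>r$.

*Remark 3.2* Li and Xiao (2007) use a fixed wavelet and squared standardized thresholds of order $(\ln n)^{m+1}$. Their assumptions on the errors are weaker than (A1). Under (A), the exact order for a fixed wavelet is $(\ln n)^m$, and long extremal-phase wavelets reduce it to $\ln n$. The choice $N\sim\exp\{(\ln\ln n)^2\}$ works in Theorem 3.3 for all $\alpha$ and $m$. The thresholds then depend on the errors only through the variances $\sigma_i^2$, which we treat as known. The required orders are large, and the results are asymptotic. When $N^\alpha\asymp\ln n$ we determine the order of the threshold but not its constant.

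*Remark 3.3* The limiting phase of the filter (4) was found by Kateb and Lemarié-Rieusset (1997). Shen and Strang (1998) studied the resulting wavelets by stationary phase, which suggests the order $N^{-1/2}$. We need a bound uniform on the whole line and prove it directly. The idea that spreading out a filter makes its output nearly normal is old for independent inputs (Mallows, 1967). It also underlies the smearing filters used against impulsive noise in communications. Our normal approximation follows the Wasserstein method of Fang and Koike (2023), and (8) is a long memory counterpart of the risk equivalence of Neumann and Spokoiny (1995).

## 4 Proofs

Lemmas 4.1–4.3 concern the wavelets, Lemmas 4.4–4.6 the law of one coefficient, and Lemma 4.7 its risk. The theorems are proved at the end.

By (3) and (5), there are real constants $x_0$ and $y_0$ such that, for $\pi\le\omega\le2\pi$,

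$$\widehat\psi(\omega)=|\widehat\psi(\omega)|e^{-\mathrm i(y_0+x_0\omega+\Theta(\omega))},\qquad \Theta(\omega)=\vartheta(\pi-\omega/2)+\sum_{j\ge2}\vartheta(\omega/2^j).\tag{10}$$

**Lemma 4.1** *Every Daubechies wavelet of order $N\ge15$ has the following properties.*

*(a) $|\widehat\phi(\omega)|+|\widehat\psi(\omega)|\le C(1+|\omega|)^{-3}$. In particular, $\phi$, $\psi$, $\phi'$ and $\psi'$ are bounded by $C$.*

*(b) $|\widehat\psi(\omega)|\le|\sin(\omega/2)|^N$ for $|\omega|\le\pi$, and $\int_{[0,\infty)\setminus[\pi,2\pi]}|\widehat\psi|\le CN^{-1/2}$.*

*(c) On $[\pi,2\pi]$ we have $c\le|\widehat\psi|\le1$, and $|\widehat\psi|$ has total variation at most 2.*

*Proof* For $0\le t\le\pi/2$, a change of variable gives

$$S(t)=c_N\sin^{2N}t\int_0^1\frac{v^{2N-1}dv}{\sqrt{1-v^2\sin^2t}}\le S(\pi/2)\sin^{2N}t=\tfrac12\sin^{2N}t.\tag{11}$$

Also $|M(\pi-t)|^2=S(t)$. Hence $|M|\le\mu^N$, where $\mu$ is the $2\pi$-periodic function equal to 1 for $|\omega|\le\pi/2$ and to $|\sin\omega|$ for $\pi/2\le|\omega|\le\pi$.

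For (a) we use the argument of Daubechies (1992, Sect. 7.1). Write $\mu(\omega)=|\cos(\omega/2)|Q(\omega)$ and $y=\sin^2(\omega/2)$, so that $Q^2(\omega)\le\max(2,4y)$. If $y\le3/4$, then $Q^2(\omega)\le3$. If $y>3/4$, then

$$Q^2(\omega)Q^2(2\omega)\le\max\{8y,\,64y^2(1-y)\}\le9.$$

Grouping factors singly or in pairs gives $\prod_{j=1}^DQ(\omega/2^j)\le2\cdot3^{D/2}$. For $2^{D-1}\pi\le|\omega|\le2^D\pi$,

$$\prod_{j=1}^D|\cos(\omega/2^{j+1})|=\frac{|\sin(\omega/2)|}{2^D|\sin(\omega/2^{D+1})|}\le\sqrt2\,2^{-D}.$$

Since $\sqrt3/2<2^{-1/5}$, the product $\Pi(\omega)=\prod_{j\ge1}\mu(\omega/2^j)$ is at most $\min(1,C|\omega|^{-1/5})$. Part (a) follows from $|\widehat\phi|\le\Pi^N$ and $|\widehat\psi(\omega)|\le\Pi^N(\omega/2)$.

By (3), $|\widehat\psi|$ is at most $|\sin(\omega/2)|^N$ on $[-\pi,\pi]$ and at most $|\sin(\omega/4)|^N$ on $[2\pi,4\pi]$. Both bounds have integral $O(N^{-1/2})$. The function $\Pi$ is continuous, is smaller than 1 for $|\omega|>\pi$, and tends to zero, and $\Pi^{15}$ is integrable. So the integral of $|\widehat\psi|$ over $[4\pi,\infty)$ is exponentially small in $N$. This proves (b).

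On $[\pi,2\pi]$, $|\widehat\psi|$ is the product of the increasing function $|M(\pi-\omega/2)|$ and the decreasing function $|\widehat\phi(\omega/2)|$, both with values in $[0,1]$. All arguments of $M$ lie in $[0,\pi/2]$, where $|M(t)|^2\ge1-\frac12\sin^2t$. This gives (c). □

**Lemma 4.2** *There is a constant $K$ such that, for the extremal-phase wavelet and all large $N$,*
$$\Theta''(\omega)\ge cN\quad\text{for }\ \pi+9KN^{-1/2}\le\omega\le2\pi-9KN^{-1/2}.$$

*Proof* Put $u=-\ln|M|$, an even nonnegative function. The polynomial in (4) has no zeros in the open unit disc, and its logarithm belongs to the Hardy space $H^2$. Its phase is therefore given by the conjugate function formula

$$\frac{N\omega}2+\vartheta(\omega)=\mathcal Cu(\omega):=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi u(t)\cot\frac{t-\omega}2\,dt,\qquad|\omega|<\pi.$$

Let $K\ge1$. Choose a smooth even function $\chi$ with values in $[0,1]$ that equals 1 for $|t|\le\pi/2-2KN^{-1/2}$, vanishes for $\pi/2-KN^{-1/2}\le|t|\le\pi$, and satisfies $|\chi^{(j)}|\le CN^{j/2}$ for $j\le3$. Put $u_1=(1-\chi)u$ and $u_2=\chi u$. The constants $C$ in this proof do not depend on $K$.

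Let $\zeta$ be the second derivative of $x\mapsto\cot(x/2)$. On $(0,2\pi)$,

$$\zeta'(x)=-\tfrac12\csc^2(x/2)\cot^2(x/2)-\tfrac14\csc^4(x/2)\le-\tfrac14.$$

On $[\pi/2,\pi]$ we have $u_1=u\ge-N\ln\sin t$. Hence, for $0\le\omega<\pi/2-2KN^{-1/2}$,

$$(\mathcal Cu_1)''(\omega)=\frac1{2\pi}\int_0^\pi\{\zeta(t-\omega)-\zeta(t+\omega)\}u_1(t)\,dt\ge\frac\omega{4\pi}\int_{\pi/2}^\pi u\ge\frac{\ln2}8N\omega.\tag{12}$$

For $|t|\le\pi/2$ write $x=\sqrt N(\pi/2-|t|)$. Then $|\sin t|\le e^{-x^2/(2N)}$ and $|\cos t|\le x/\sqrt N$. By (2) and (11), $|S^{(j)}(t)|\le CN^{j/2}e^{-x^2/4}$ for $0\le j\le3$. Since $S\le1/2$ there, the same bounds hold for $u=-\frac12\ln(1-S)$. Thus

$$\|u_2^{(j)}\|_2\le CN^{j/2-1/4}e^{-K^2/4}.$$

The operator $\mathcal C$ commutes with differentiation and is a contraction on $L^2$, and $(\mathcal Cu_2)''$ vanishes at 0. Therefore

$$\|(\mathcal Cu_2)''\|_\infty\le\big(2\|u_2''\|_2\|u_2'''\|_2\big)^{1/2}\le CNe^{-K^2/4}.\tag{13}$$

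For $\omega$ as in the lemma, every argument of $\vartheta$ in (10) lies in the range of (12), and the argument $\omega/4$ is at least $\pi/4$. Consequently

$$\Theta''(\omega)\ge N\Big(\frac{\pi\ln2}{512}-Ce^{-K^2/4}\Big).$$

It remains to take $K$ large. □

**Lemma 4.3** *For a least asymmetric filter and all large $N$, $|\vartheta'|\le C(\ln N)^3$ on $[-1.1,1.1]$.*

*Proof* We first keep the roots away from the circle. The coefficients of $P_N$ are positive and the $k$th is at most $N^k$. Thus $P_N$ has no zero with $|y|\le1/(2N)$ or with $|\arg y|\le\pi/(2N)$, and its zeros lie at distance at least $cN^{-2}$ from $[0,1]$. The map $z\mapsto(2-z-z^{-1})/4$ sends the unit circle to $[0,1]$ and is Lipschitz on $1/2\le|z|\le1$. Hence $1-|z_l|\ge cN^{-2}$. It follows that $\|\vartheta'\|_\infty\le CN^3$ for every choice of signs.

Next we choose good signs. The theorem of Beck and Fiala (1981) states that finitely many vectors of $\ell^1$ norm at most 1 admit a signed sum of $\ell^\infty$ norm at most 2. Group the terms of (5) into real roots and conjugate pairs. Each group gives a function $v$ on $[-\pi,\pi]$ with mean zero and total variation at most $4\pi$.

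For a dyadic subinterval $I$ of $[-\pi,\pi]$, put $c_I(v)=|I|^{-1}\int vh_I$, where $h_I=\pm1$ on the two halves of $I$ and vanishes elsewhere. The sum of $|c_I(v)|$ over one generation is at most $2\pi$. Apply the theorem to the vectors $(c_I(v))$ formed from the first $D=\lceil3\log_2N\rceil$ generations. We obtain signs with $|c_I(\vartheta)|\le4\pi D$ for all these $I$. Summing the Haar series shows that the averages of $\vartheta$ over the intervals of generation $D$ are at most $4\pi D^2$ in absolute value. Together with the bound on $\vartheta'$, this gives

$$\|\vartheta\|_\infty\le C(\ln N)^2.\tag{14}$$

By minimality, (14) holds for a least asymmetric filter.

Finally we pass to the derivative. On the rectangle $\Omega=\{|\Re\omega|\le1.2,\ |\Im\omega|\le0.2\}$ we have $|\sin\omega|^2\le\sin^21.2+\sinh^20.2<0.91$. For large $N$, the entire function $M(\omega)M(-\omega)=1-S(\omega)$ therefore has no zero in $\Omega$, so no $z_l$ lies in $e^{\mathrm i\Omega}$. For real $\omega$,

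$$\frac d{d\omega}\arg(1-ze^{-\mathrm i\omega})=\frac12\Big(\frac z{e^{\mathrm i\omega}-z}+\frac{\bar z}{e^{-\mathrm i\omega}-\bar z}\Big).$$

Hence $\vartheta$ extends analytically to $\{|\Re\omega|\le1.15,\ |\Im\omega|\le0.1\}$ and is bounded there by $CN$.

Fix $\omega_0\in[-1.1,1.1]$. A Taylor polynomial at $\omega_0$ of degree $O(\ln N)$ approximates $\vartheta$ to within 1 on $[\omega_0-0.02,\omega_0+0.02]$. By Bernstein's inequality, the derivative of a polynomial at the midpoint of this interval is at most 50 times its degree times its supremum on the interval. Now apply (14). □

We turn to the coefficients and assume (A) from here on. Fix $i<q$ and put

$$L=n/p_i\ge n^\eta,\qquad a_k=L^{-1/2}\psi(k/L).$$

For interior $(i,j)$, the variable $\sqrt n(\widehat b_{ij}-E\widehat b_{ij})$ has the law of $\sum_ka_kG(\xi_k)$. We take $U=U_i$ to be this sum divided by its standard deviation. By Poisson summation and Lemma 4.1(a),

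$$\widehat a(\lambda):=\sum_ka_ke^{-\mathrm ik\lambda}=L^{1/2}\{\widehat\psi(L\lambda)+O(L^{-3})\},\qquad|\lambda|\le\pi.\tag{15}$$

For $1\le d\le m$, the spectral density $f_d$ of $\rho^d$ is the $d$-fold periodic convolution of $f$. Since $d\alpha<1$, it satisfies $f_d(\lambda)\asymp|\lambda|^{d\alpha-1}$. By (15) and Lemma 4.1(a) and (c),

$$\sum_{k,l}a_ka_l\rho(k-l)^d=\int|\widehat a|^2f_d\asymp L^{1-d\alpha}.\tag{16}$$

Let $F=\pm v^{-1}\sum_ka_kH_m(\xi_k)$, with the sign of $J(m)$, where $v\asymp L^{(1-\gamma)/2}$ is chosen so that $EF^2=1$.

**Lemma 4.4** *We have $\sigma_i^2\asymp p_i^{-1}(p_i/n)^\gamma$. There is $\eta'>0$ such that $\|U-F\|_s\le C_sn^{-\eta'}$ for every fixed $s\ge2$. In particular, each moment of $U$ is bounded, and $P(|U-F|>1)$ decays faster than any power of $n$.*

*Proof* The function $G_1=G-J(m)H_m/m!$ has all moments and no Hermite component of order at most $m$. For such a function and any interval of integers $I$,

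$$\Big\|\sum_{k\in I}G_1(\xi_k)\Big\|_s\le C_s\Big(\sum_{k,l\in I}|\rho(k-l)|^{m+1}\Big)^{1/2};$$

see Taqqu (1977) or Nourdin and Nualart (2020, Sects. 3 and 5). Fix $\gamma'$ with $\gamma<\gamma'<\min(1,\gamma+\alpha)$. The right side is then at most $C_s|I|^{1-\gamma'/2}$.

The weights $a_k$ are supported on an interval of length at most $2NL$ and have total variation at most $CNL^{-1/2}$. Summation by parts gives

$$\Big\|\sum_ka_kG_1(\xi_k)\Big\|_s\le C_sN^2L^{(1-\gamma')/2}\le C_s\,v\,n^{-\eta'}$$

for some $\eta'>0$, because $N=n^{o(1)}$. Hence $\sqrt n\,\sigma_i=(|J(m)|/m!)\,v\,\{1+O(n^{-\eta'})\}$. The moments of $F$ are bounded by hypercontractivity, and the assertions follow. □

Represent $\xi_k$ as the value of an isonormal Gaussian process at a unit vector $e_k$ of a Hilbert space $\mathfrak H$. Then $F$ is the multiple Wiener–Itô integral $I_m(A)$ of

$$A=\pm v^{-1}\sum_ka_ke_k^{\otimes m}.$$

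For a tensor $T\in\mathfrak H^{\otimes d}$ and a partition $\mathcal P$ of $\{1,\dots,d\}$ into $|\mathcal P|$ blocks, define

$$\|T\|_{\mathcal P}=\sup\Big\{\Big\langle T,\bigotimes_{V\in\mathcal P}u_V\Big\rangle:\ u_V\in\mathfrak H^{\otimes V},\ \|u_V\|\le1\Big\}.$$

Write $\|T\|_*$ for the norm given by the partition into singletons. All our kernels lie in tensor powers of a finite-dimensional subspace. The theorem of Latała (2006), in the form of Adamczak and Wolff (2015, Theorem 1.3), states that for symmetric $T$ and $s\ge2$,

$$\|I_d(T)\|_s\asymp\sum_{\mathcal P}s^{|\mathcal P|/2}\|T\|_{\mathcal P},\tag{17}$$

with constants depending only on $d$.

**Lemma 4.5** *For large $n$ and every phase,*

$$\|A\|_*\ge c\max\big\{N^{-(m-1)\alpha/2},\ \|\psi\|_\infty^2\big\}.\tag{18}$$

*For the extremal-phase wavelet and every partition $\mathcal P$,*

$$\|A\|_{\mathcal P}\le CN^{-(|\mathcal P|-1)\alpha/2}.\tag{19}$$

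*Proof* Let $\mathcal B_d$ be the set of sequences $h(k)=\langle e_k^{\otimes d},u\rangle$ with $\|u\|\le1$. We have $\|\sum c_ke_k^{\otimes d}\|^2=\int|\widehat c|^2f_d$. By the Riesz representation theorem, $\mathcal B_d$ is therefore also the set of sequences

$$h(k)=\int_{-\pi}^\pi e^{-\mathrm ik\lambda}w(\lambda)f_d(\lambda)\,d\lambda,\qquad\int|w|^2f_d\le1,\quad w(-\lambda)=\overline{w(\lambda)}.\tag{20}$$

If the blocks of $\mathcal P$ have sizes $d_1,\dots,d_b$, then

$$\|A\|_{\mathcal P}=v^{-1}\sup\Big\{\sum_ka_k\prod_{t=1}^bh_t(k):\ h_t\in\mathcal B_{d_t}\Big\}.\tag{21}$$

*Lower bounds.* For $D\ge1$, let $\chi$ be a trapezoidal sequence that equals 1 within distance $D$ of a given point and vanishes beyond distance $2D$. Write $\Delta$ for the first difference. Hölder's inequality gives

$$\int\frac{|\widehat\chi|^2}f\le C\int|\widehat\chi|^2|\lambda|^{1-\alpha}d\lambda\le C\|\chi\|_2^{1+\alpha}\|\Delta\chi\|_2^{1-\alpha}\le CD^\alpha.$$

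By (20), $cD^{-\alpha/2}\chi\in\mathcal B_1$.

First take $D=NL$, with $\chi=1$ on the support of $a$. Use this sequence for $m-1$ factors in (21) and optimize over the last. By (16),

$$\|A\|_*\ge cv^{-1}(NL)^{-(m-1)\alpha/2}L^{(1-\alpha)/2}\ge cN^{-(m-1)\alpha/2}.$$

Next, since $|\psi'|\le C$, the function $\psi$ keeps its sign and satisfies $|\psi|\ge\|\psi\|_\infty/2$ on an interval of length $c\|\psi\|_\infty$. Place $\chi$ inside the dilation of this interval by $L$, with $D\asymp\|\psi\|_\infty L\to\infty$, and use it for all $m$ factors. Then

$$\|A\|_*\ge cv^{-1}\|\psi\|_\infty L^{-1/2}D^{1-\gamma/2}\ge c\|\psi\|_\infty^{2-\gamma/2}\ge c\|\psi\|_\infty^2.$$

*Upper bound.* The discrete Hardy–Littlewood–Sobolev inequality (Hardy, Littlewood and Pólya, 1952, Theorem 381) gives

$$\sum_{k,l}|c_kc_l||\rho(k-l)|^d\le C\|c\|_{2/(2-d\alpha)}^2.$$

By duality, $\|h\|_{2/(d\alpha)}\le C$ for $h\in\mathcal B_d$. Split $h=h^-+h^+$ by restricting the integral (20) to $|\lambda|\le1/(mL)$ and to its complement. Both parts belong to $\mathcal B_d$, and Parseval's identity gives $\|h^+\|_2\le CL^{(1-d\alpha)/2}$. Write

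$$\prod_th_t=\prod_th_t^-+\sum_th_t^+\prod_{l<t}h_l^-\prod_{l>t}h_l.$$

The first product is the Fourier transform of a measure on $[-1/L,1/L]$. By the Cauchy–Schwarz inequality, this measure has total variation at most $CL^{-\gamma/2}$. By (15) and Lemma 4.1(b), its contribution to (21) is at most $C(2^{-N}+L^{-3})\le C/N$, which is within the bound (19).

To the $t$th remaining term apply Hölder's inequality with exponent 2 for $h_t^+$, exponents $2/(d_l\alpha)$ for the other factors, and exponent $s$ for $a$, where

$$1/s=1/2-(m-d_t)\alpha/2>0.$$

Theorem 3.1, whose proof uses only Lemmas 4.1–4.3, gives $|a_k|\le C(NL)^{-1/2}$. Hence $\|a\|_s\le C(NL)^{-(m-d_t)\alpha/2}$, and the term contributes at most

$$Cv^{-1}(NL)^{-(m-d_t)\alpha/2}L^{(1-d_t\alpha)/2}\le CN^{-(m-d_t)\alpha/2}.$$

Since $m-d_t\ge|\mathcal P|-1$, this proves (19). □

The law of $F$ is continuous. From now on, $Z$ denotes the increasing function of $F$ that is standard normal.

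**Lemma 4.6** *For the extremal-phase wavelet and $2\le s\le N^\alpha$,*

$$\|F-Z\|_s\le CsN^{-\alpha/2}.\tag{22}$$

*If moreover $N^\alpha/\ln n\to\infty$, then for all $\epsilon,\kappa>0$,*

$$P\big(|U-Z|>\epsilon\sqrt{\ln n}\big)=O(n^{-\kappa}),\qquad\|U-Z\|_8=o\big((\ln n)^{-1/2}\big).\tag{23}$$

*Proof* Let $\Gamma$ be $1/m$ times the squared norm of the Malliavin derivative of $F$. Then $E[Fh(F)]=E[\Gamma h'(F)]$ for smooth test functions $h$, and

$$\Gamma-1=\sum_{l=1}^{m-1}c_{m,l}\,I_{2m-2l}(A\widetilde\otimes_lA),$$

where $\widetilde\otimes_l$ is the symmetrized contraction over $l$ indices (Nourdin and Peccati, 2012, Chap. 5). Thus $E[\Gamma\mid F]$ is a Stein kernel for $F$. By Ledoux, Nourdin and Peccati (2015, Proposition 3.4), the $s$-Wasserstein distance from $F$ to $N(0,1)$ is at most $C\sqrt s\,\|\Gamma-1\|_s$. The increasing coupling attains this distance. So (22) follows from (17) once we show that

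$$\|A\otimes_lA\|_{\mathcal P}\le CN^{-|\mathcal P|\alpha/2}\quad\text{for every }\mathcal P.\tag{24}$$

Indeed, symmetrization preserves such a bound, and we then get $\|\Gamma-1\|_s\le C(sN^{-\alpha})^{1/2}$ for $s\le N^\alpha$.

Suppose that $\mathcal P$ has $k_1$ blocks within the first copy of $A$, $k_2$ blocks within the second, and $k_0$ blocks meeting both. Fix unit tensors $u_V$. For each block meeting both copies, take a singular value decomposition

$$u_V=\sum_t\lambda_{V,t}\,x_{V,t}\otimes y_{V,t},\qquad\sum_t\lambda_{V,t}^2=1.$$

For a multi-index $\mathbf t=(t_V)$, let $X_{\mathbf t}\in\mathfrak H^{\otimes l}$ be the first copy of $A$ contracted with its own $k_1$ tensors and with the $x_{V,t_V}$. Define $Y_{\mathbf t}$ in the same way from the second copy. By the Cauchy–Schwarz inequality,

$$\Big\langle A\otimes_lA,\bigotimes_Vu_V\Big\rangle=\sum_{\mathbf t}\Big(\prod_V\lambda_{V,t_V}\Big)\langle X_{\mathbf t},Y_{\mathbf t}\rangle\le\sup_{\mathbf t}\|X_{\mathbf t}\|\Big(\sum_{\mathbf t}\|Y_{\mathbf t}\|^2\Big)^{1/2}.$$

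The first factor is at most a partition norm of $A$ with $k_1+k_0+1$ blocks. By Bessel's inequality, the second is at most the norm of $A$ contracted with its own $k_2$ tensors only. That in turn is at most a partition norm with $k_2+1$ blocks. Now (19) gives (24).

For the first part of (23), apply Markov's inequality to (22) with $s=\kappa\ln n$. Since $sN^{-\alpha/2}=o(\sqrt{\ln n})$, the claim follows with the help of Lemma 4.4. For the second part take $s=8$. □

For $t=\sqrt{2\ln n}$ and a random variable $X$, define

$$\mathcal R_X(\theta,\beta)=E\big[(X+\theta-\beta)^2I(|X+\theta|>t)\big]+\beta^2P(|X+\theta|\le t).\tag{25}$$

**Lemma 4.7** *Under the assumptions of Theorem 3.3, uniformly in $i$ and in $|\theta-\beta|\le1$,*

$$\mathcal R_U=(1+o(1))\mathcal R_Z+O(n^{-\gamma}),\qquad\mathcal R_Z\le C\min(\beta^2,t^2)+Cn^{-\gamma}.$$

*Proof* Fix $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^2>\gamma$, and let $X$ stand for $U$ or $Z$.

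Suppose that $|\theta|\le\epsilon t$. By (23), $P(|X+\theta|>t)=O(n^{-(1-2\epsilon)^2})$. All moments of $X$ are bounded and $\beta^2=O(\ln n)$, so Hölder's inequality gives $\mathcal R_X=\beta^2+O(n^{-\gamma})$. Both claims follow in this case.

Now let $\theta>\epsilon t$; negative $\theta$ is treated in the same way. The loss lies between $\min\{(X+\theta-\beta)^2,\beta^2\}$ and $(|X|+t+1)^2$. Thus $c\le\mathcal R_Z\le Ct^2\le C\beta^2$. This proves the second claim, and shows that additive errors $o(1)$ are harmless in the first.

By (23), $P(|U-Z|>t^{-1/2})=O(t^{-4})$. Hence the indicators in (25) for $U$ and $Z$ differ with probability $o(1)$, and the first terms of $\mathcal R_U$ and $\mathcal R_Z$ differ by $o(1)$. If $\theta\ge2t$, the second terms are $O(\theta^{-2})$ by Markov's inequality for fourth moments.

If $\epsilon t<\theta<2t$, put $y=t-\theta$. Then $P(|X+\theta|\le t)=P(X\le y)+O(t^{-4})$. With $\Phi$ the normal distribution function,

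$$\Phi(y-t^{-1/2})-O(t^{-4})\le P(U\le y)\le\Phi(y+t^{-1/2})+O(t^{-4}).$$

For $y\ge-t^{1/4}$ we have $\Phi(y\pm t^{-1/2})/\Phi(y)\to1$ uniformly, because $(\ln\Phi)'(y)\le C\max(1,-y)$. For $y<-t^{1/4}$ all these probabilities are $O(t^{-4})$. Multiplying by $\beta^2=O(t^2)$ completes the proof. □

*Proof of Theorem 3.1* Since $(2N)^{-1/2}\le\|\psi\|_\infty\le C$, we may assume that $N$ is large.

For the extremal phase, write $\pi\psi(x)=\Re\int_0^\infty\widehat\psi(\omega)e^{\mathrm ix\omega}d\omega$. By Lemma 4.1(b) and (c), the frequencies outside the interval of Lemma 4.2 contribute $O(N^{-1/2})$. On that interval we use (10) and van der Corput's lemma (Stein, 1993, Chap. VIII). If the second derivative of the phase is at least $\Lambda$ in absolute value, the lemma bounds the integral by $C\Lambda^{-1/2}$ times the sum of the supremum and the total variation of the amplitude. Lemmas 4.1(c) and 4.2 now give $O(N^{-1/2})$, uniformly in $x$.

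For a least asymmetric wavelet, Lemma 4.3 gives $|\Theta'(\omega)|\le C(\ln N)^3$ when $|\omega-4\pi/3|\le0.1$. Choose $\delta=c(\ln N)^{-3}\le0.1$ so that $\Theta$ varies by at most 1 on $|\omega-4\pi/3|\le\delta$. The function $W(\omega)=(1-|\omega-4\pi/3|/\delta)_+$ satisfies $\|\widehat W\|_1=2\pi$. By (10) and Lemma 4.1(c),

$$c\delta\le\Big|\int\widehat\psi(\omega)e^{\mathrm ix_0\omega}W(\omega)\,d\omega\Big|=\Big|\int\psi(x)\widehat W(x-x_0)\,dx\Big|\le2\pi\|\psi\|_\infty.\qquad\square$$

*Proof of Theorem 3.2* By (17), $\|F\|_{2s}\le C\|F\|_s$ for $s\ge2$. The Markov and Paley–Zygmund inequalities give

$$P(|F|>e\|F\|_s)\le e^{-s},\qquad P\big(|F|\ge\tfrac12\|F\|_s\big)\ge e^{-Cs}.$$

Take $s=2\ell$ in the first bound and $s=\ell/(2C)$ in the second. With Lemma 4.4 and (17), this yields

$$\tau_i(\kappa)\asymp\sum_{\mathcal P}\ell^{|\mathcal P|/2}\|A\|_{\mathcal P}$$

for large $n$, with constants depending only on $m$. The partition with one block has norm $(m!)^{-1/2}$, and no other norm is larger. So (18) gives (i), and together with Theorem 3.1 it gives (iii). The bound in (ii) follows from (19).

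Asymptotic normality follows from Lemma 4.4 and (22) with $s=2$. If $N^\alpha/\ln n\to\infty$, then (23) gives $\tau_i^2(\kappa)\sim2\kappa\ln n$. Otherwise $N^\alpha\le K\ln n$ along a subsequence, for some $K$. Along it, (i) gives $\tau_i^2(\kappa)\ge c\kappa^mK^{1-m}\ln n$. Since $m\ge2$, this exceeds $3\kappa\ln n$ when $\kappa$ is large. □

*Proof of Theorem 3.3* The error of a Riemann sum is at most the total variation of the integrand divided by $n$. By Lemmas 4.1(a) and 4.4, uniformly over $\mathcal V(B)$,

$$|E\widehat b_{ij}-b_{ij}|\le CNp_i^{1/2}/n=o(\sigma_i),\qquad|E\widehat b_j-b_j|=o(\sigma_0).\tag{26}$$

Put $\theta_{ij}=E\widehat b_{ij}/\sigma_i$ and $\beta_{ij}=b_{ij}/\sigma_i$. By Parseval's identity,

$$\mathrm{MISE}(g)=R_0+\sum_{\substack{i<q\\(i,j)\text{ interior}}}\sigma_i^2\,\mathcal R_{U_i}(\theta_{ij},\beta_{ij})+\sum_{i\ge q}\sum_jb_{ij}^2,\tag{27}$$

where $R_0$ is the total mean squared error of the coefficients that are not thresholded. The term $R_0$ depends on the errors only through their covariance. So $\mathrm{MISE}^*(g)$ is given by (27) with $Z$ in place of $U_i$. Since $\sum_{i<q}p_i\sigma_i^2\le C(p_q/n)^\gamma\to0$, Lemma 4.7 gives

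$$\mathrm{MISE}(g)=(1+o(1))\,\mathrm{MISE}^*(g)+o(n^{-\gamma}).$$

The identity $\sum_j\phi_j\equiv p^{1/2}$ shows that $\int\widehat g=n^{-1}\sum_kY_k$. Therefore $\mathrm{MISE}^*(g)\ge\mathrm{var}(n^{-1}\sum_kY_k)\ge cn^{-\gamma}$, and (8) follows.

The class $\mathcal F_r(B)$ is contained in some $\mathcal V(B')$, so it remains to prove (9) for $\mathrm{MISE}^*$. This part uses $N>r$ but not the phase.

For $g\in\mathcal F_r(B)$, subtract a combination $g_2$ of shifted periodic Bernoulli polynomials of degree at most $r$ that removes the jumps of $g,\dots,g^{(r-1)}$ on the circle. The remainder $g_1$ has Fourier coefficients $c_k$ with $\sum k^{2r}|c_k|^2\le C$. Use the discrete Parseval identity for the frequencies $|k|<p_i/2$ and Bessel's inequality for the others. By Lemma 4.1(b),

$$\sum_j\langle g_1,\psi_{ij}\rangle^2\le2\sum_{|k|<p_i/2}|c_k|^2|\widehat\psi(2\pi k/p_i)|^2+2\sum_{|k|\ge p_i/2}|c_k|^2\le Cp_i^{-2r}.$$

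Call an index exceptional if it is not interior or if the support of $\psi_{ij}$ contains a break point. At all other indices $\langle g_2,\psi_{ij}\rangle=0$. By Lemma 4.7 and (7), these other indices contribute at most

$$C\sum_{i<q}\min\{p_i^{-2r},(p_i/n)^\gamma\ln n\}+Cp_q^{-2r}+o(n^{-\gamma})\le C\Big(\frac{\ln n}{n^\gamma}\Big)^{2r/(2r+\gamma)}.$$

There are $O(N)$ exceptional indices at each level. For $i\ge q$, each has $b_{ij}^2\le CN/p_i$. For $i<q$, each interior one costs at most $C\sigma_i^2\ln n$. Each of the others involves $O(NL)$ observations, so its variance is at most $Cn^{-2}p_i(NL)^{2-\gamma}$. By (26) its mean squared error is at most $CN^2\sigma_i^2$. Likewise each $\widehat b_j$ costs at most $CN^2\sigma_0^2$. Since $\sum_i\sigma_i^2\le C\sigma_0^2\le Cn^{-\gamma}$, these terms total at most

$$CN^2/p_q+C(N\ln n+N^3+pN^2)\,n^{-\gamma}\le n^{-\gamma+o(1)}.$$

This is negligible in (9). □

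*Proof of Theorem 3.4* Write $t_i=\delta_i/\sigma_i$. Consider an interior coefficient whose standardized noise exceeds $t_i+3$ in absolute value. By (26), if the coefficient is kept, its standardized error exceeds 1. If it is discarded, then $|\theta_{ij}|\ge3$ and so $|\beta_{ij}|\ge2$. At least half of the indices at each level are interior. Hence, for all $g\in\mathcal V(B)$ and $i<q$,

$$\mathrm{MISE}(g)\ge c\,(p_i/n)^\gamma\,P(|U_i|>t_i+3).\tag{28}$$

Under the assumptions of (i), Theorem 3.2 gives $\tau_i^2(\kappa)/\ln n\to\infty$ for every $\kappa>0$. The probability in (28) therefore exceeds $n^{-\kappa}$ for large $n$. Taking $i=q-1$ proves (i).

For (ii), put $T_n=(\ln n)^m/(\ln N)^{12}$, which tends to infinity. By (7) there is a level $i<q$ with $p_i\asymp(n^\gamma/T_n)^{1/(2r+\gamma)}$. At this level $(p_i/n)^\gamma=n^{-2r\gamma/(2r+\gamma)+o(1)}$. The hypothesis on $\mathrm{MISE}(0)$ and (28) force $t_i+3\ge\tau_i(\epsilon/2)$. By Theorem 3.2, $t_i^2\ge cT_n$.

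Take $g(x)=c_0p_i^{-r}\cos(3\pi p_ix/2)$, which belongs to $\mathcal F_r(B)$ when $c_0$ is small. For some real $y$,

$$b_{ij}=c_0\,p_i^{-r-1/2}\,|\widehat\psi(3\pi/2)|\cos(3\pi j/2+y).$$

The squares of two consecutive cosines sum to 1. By Lemma 4.1(c), the sum of $b_{ij}^2$ over interior $j$ is therefore at least $cc_0^2p_i^{-2r}$.

On the other hand $\beta_{ij}^2\le Cc_0^2T_n$. For $c_0$ small and $n$ large, this gives $|\theta_{ij}|\le t_i/2$. By Chebyshev's inequality, each interior coefficient at level $i$ is then discarded with probability at least $1/2$. Thus

$$\mathrm{MISE}(g)\ge cp_i^{-2r}\ge c\,(T_n/n^\gamma)^{2r/(2r+\gamma)}.\qquad\square$$
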